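# How many frequencies can a predictive distribution mimic? A Müntz criterion over a restricted subdomain

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictive probability mimics a frequency when it equals the observed proportion of successes. We consider collections of such assertions, made at any number of sample sizes, with all frequencies confined to a compact subinterval of $(0,1)$. Suppose that the asserted counts come in runs of at least two, or that the sample sizes grow at least geometrically. We prove that the collection agrees with a nondegenerate infinite exchangeable sequence if and only if $\sum r(n)/n^2<\infty$, where $r(n)$ is the number of linearly independent assertions at sample sizes up to $n$. Under the same hypotheses, divergence is exactly the condition for linear predictions to characterise a Beta prior, and for the corresponding polynomials $\theta^a(1-\theta)^{N-a}$ to span a dense subspace of $C_0(0,1)$. Necessity rests on a summable bound for the number of zeros of a binomial mixture. We also show that, under every prior, the probability of observing both outcomes and then predicting exactly the observed frequency tends to zero.

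## 1 Introduction

A forecaster who is told a plausible sample frequency will often adopt it as the probability of the next success. Lad and Sanfilippo (2019) examined the coherence of this habit. At one sample size, mimicking an interval of frequencies agrees with many finitely exchangeable distributions. If the habit is continued through all larger sample sizes, they showed that the interval is forced to widen towards the whole of $(0,1)$. They concluded that such assertions are best suited to finite populations.

Between one sample size and all of them lies a large range of possible commitments. The forecaster might mimic frequencies only at selected sample sizes, over intervals that shrink and move. This article determines which of these commitments can be kept in an unlimited exchangeable sequence.

**Notation:** Let $E_1,E_2,\ldots$ be exchangeable events, identified with their indicators. Write $S_N=E_1+\cdots+E_N$, and
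$$q_{a,N}=P(S_N=a),\qquad p_{a,N}=P(E_{N+1}\mid S_N=a),\qquad \phi_{a,N}(\theta)=\theta^a(1-\theta)^{N-a}.$$
By de Finetti's theorem, $q_{a,N}=\binom Na\int\phi_{a,N}\,d\mu$ for a unique probability measure $\mu$ on $[0,1]$, the *prior*. It is *nondegenerate* if it gives positive mass to $(0,1)$, or equivalently if $P(E_1\ne E_2)>0$.

**Example:** Lad and Sanfilippo describe an apiarist who accepts any frequency between $.25$ and $.60$ observed among 100 hives. Suppose that further assertions are made each time the sample doubles. After the $j$th doubling, the apiarist accepts an interval of frequencies of width $1/(10j)$ somewhere within $[.25,.60]$. We shall see that no nondegenerate prior supports this policy, wherever the intervals are placed. With widths $1/(10j^2)$, a prior with a bounded density supports it, again wherever they are placed.

**Assertion structure:** Fix $J=[\theta_1,\theta_2]$ with $0<\theta_1<\theta_2<1$. An *assertion set* is a set $\mathcal D$ of integer pairs $(a,N)$ with $N\geq1$ and $a/N\in J$. It represents the assertions $p_{a,N}=a/N$. Write $\mathcal D_N=\{a:(a,N)\in\mathcal D\}$ and
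$$r(n)=\dim\operatorname{span}\{\phi_{a,N}:(a,N)\in\mathcal D,\ N\le n\}.$$

**Definition 1.** The set $\mathcal D$ is *composed of intervals* if every $a\in\mathcal D_N$ has a neighbour $a-1$ or $a+1$ in $\mathcal D_N$. A set of sample sizes is *lacunary* if the ratios of its consecutive members are at least some $\rho>1$. We call $\mathcal D$ lacunary if its set of sample sizes is lacunary.

Section 2 converts assertions into linear conditions. Section 3 states the criterion and Section 4 illustrates it. Section 5 contains the proofs, with the longer estimates deferred to three appendices.

Exact frequency mimicking over the full domain was analysed by Lad, Deely and Piesse (1995). Approximate agreement between Bayesian predictions and frequencies has a larger literature, including Diaconis and Freedman (1990), Berti et al. (2009) and Cifarelli et al. (2016). Diaconis and Ylvisaker (1979) characterised Beta priors by linearity of the prediction at every count and every sample size; see also Fortini and Petrone (2024). Theorem 2 says how much of that hypothesis is needed, among the assertion sets of Definition 1. Newman (2026) studies the complementary question of when one finite-dimensional marginal determines an exchangeable law.

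The analytic ancestor of our criterion is the theorem of Müntz (1914) on spans of powers. Kroó and Szabados (1994) considered omitting members of the Bernstein basis of a given degree. Here the degrees are mixed and the two exponents vary independently. When the assertions follow one fixed rational frequency, a substitution reduces necessity to Müntz's theorem. No such substitution is available for intervals that move or for scattered counts.

## 2 Preliminary technical review

Throughout, $\gamma>0$ is chosen so that $J\subset[2\gamma,1-2\gamma]$. The letters $c,C$ denote positive constants that may change from line to line.

### 2.1 Assertions as linear conditions

Let $\partial=\theta(1-\theta)\,d/d\theta$, so that $\partial\phi_{z,N}=(z-N\theta)\phi_{z,N}$, also for complex $z$. By a *functional* we mean an expression
$$T(\phi)=\int\phi\,d\tau_0+\int\partial\phi\,d\tau_1,$$
where $\tau_0,\tau_1$ are finite real signed measures on $(0,1)$. We write $\|T\|$ for the sum of their total variations, and say that $T$ is *carried by* a set if both measures are. We call $T$ *null* if it vanishes on all compactly supported $C^1$ functions on $(0,1)$.

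Given $\alpha,\beta\ge0$, put $\omega=\theta^\alpha(1-\theta)^\beta$. A nondegenerate prior defines the functional
$$T_\mu(\phi)=\int_{(0,1)}\frac{\partial(\omega\phi)}{\omega}\,d\mu=\int_{(0,1)}\big[\partial\phi+(\alpha-(\alpha+\beta)\theta)\phi\big]\,d\mu .$$
For $0<a<N$,
$$p_{a,N}=\frac{a+\alpha}{N+\alpha+\beta}\quad\Longleftrightarrow\quad T_\mu(\phi_{a,N})=0. \tag{1}$$
This functional is null exactly when the measure $\theta(1-\theta)\mu/\omega$ has zero distributional derivative. That means that $\mu$ has density proportional to $\theta^{\alpha-1}(1-\theta)^{\beta-1}$ on $(0,1)$. For $\alpha=\beta=0$ this function is not integrable, so $T_\mu$ is never null.

### 2.2 Reduction and the count of assertions

By (1), $r(n)$ counts the linearly independent conditions imposed up to sample size $n$. Dependencies arise from
$$\phi_{a,N}=\phi_{a,N+1}+\phi_{a+1,N+1}, \tag{2}$$
which is the linear form of the reduction and extension rules of Lad and Sanfilippo. The polynomials at any one sample size are independent, so
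$$\max_{N\le n}|\mathcal D_N|\ \le\ r(n)\ \le\ \sum_{N\le n}|\mathcal D_N|. \tag{3}$$

### 2.3 Three standard inequalities

*Hoeffding's inequality.* For a binomial variable $Y$ with parameters $(n,\theta)$, we have $P(|Y-n\theta|\ge t)\le2e^{-2t^2/n}$.

*Jensen's bound.* Let $f\not\equiv0$ be holomorphic on $|\zeta|\le7$. If its maximum modulus there is at most $e^\nu$ times its maximum modulus on $|\zeta|\le1$, then it has at most $C\nu$ zeros in $|\zeta|\le1$.

*The two-constants theorem* (Ransford, 1995). Let $f$ be holomorphic with $|f|\le M$ in a bounded domain, and let $|f|\le Me^{-\nu}$ on a closed segment or disc inside it. Then $|f(\zeta)|\le Me^{-\nu h(\zeta)}$, where $h$ is the harmonic measure of that segment or disc. On compact subsets of the domain, $h$ is bounded away from zero.

## 3 The criterion

**Theorem 1.** *Let $\mathcal D$ be an assertion set over $J$ that is composed of intervals or is lacunary. A nondegenerate prior satisfying $p_{a,N}=a/N$ throughout $\mathcal D$ exists if and only if*
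$$\sum_{n\ge1}\frac{r(n)}{n^2}<\infty. \tag{4}$$
*If (4) holds, then for every sufficiently small $\varepsilon>0$ there is such a prior with density proportional to*
$$\frac{1-h(\theta)}{\theta(1-\theta)}\quad\text{on }[\varepsilon,1-\varepsilon],\qquad |h|\le C\varepsilon ,$$
*where $C$ depends only on $\mathcal D$.*

**Comments:** For lacunary $\mathcal D$, inequality (3) shows that (4) is equivalent to
$$\sum_N\frac{|\mathcal D_N|}{N}<\infty .$$
Only the numbers of asserted counts then matter, and their positions within $J$ are irrelevant.

The density in the theorem is a small perturbation of an Incomplete Beta density with shape parameters $(0,0)$, the family that Lad and Sanfilippo obtain as a limit. Their requirement that $p_{a,N}$ be nondecreasing in $a$ holds automatically for this prior. They also prescribe bounds on $p_{0,N}$ and $p_{N,N}$. We do not prescribe these, although the construction gives $\varepsilon\le p_{a,N}\le1-\varepsilon$.

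**Theorem 2.** *Let $\mathcal D$ be as in Theorem 1, and fix $\alpha,\beta>0$. The following are equivalent.*

1. *The series (4) diverges.*
2. *The polynomials $\phi_{a,N}$, $(a,N)\in\mathcal D$, span a dense subspace of $C_0(0,1)$, the continuous functions on $[0,1]$ vanishing at both endpoints.*
3. *Any two priors with the same values of $q_{a,N}$ throughout $\mathcal D$ coincide on $(0,1)$.*
4. *Every nondegenerate prior with $p_{a,N}=(a+\alpha)/(N+\alpha+\beta)$ throughout $\mathcal D$ is proportional on $(0,1)$ to the $\mathrm{Beta}(\alpha,\beta)$ distribution.*

The criterion also identifies when the assertions force the population proportion towards $0$ and $1$.

**Corollary 1.** *Let $\mathcal D$ be as in Theorem 1, and suppose that (4) fails. For each $M$, let $P_M$ be an exchangeable distribution on $M$ events that honours the assertions with $N<M$. Then $P_M(\delta\le S_M/M\le1-\delta)\to0$ for every $\delta>0$.*

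*Proof.* Written as $P(E_{N+1}=1,S_N=a)=(a/N)P(S_N=a)$, the assertions pass to every subsequential limit of the finite-dimensional distributions. Each such limit is degenerate by Theorem 1. Hence $P_M(E_1\ne E_2)\to0$. The expectation of $(S_M/M)(1-S_M/M)$ is at most half of this probability. ∎

## 4 Examples

**A fixed interval.** The frequencies in $[.25,.60]$ can be mimicked by a nondegenerate prior at any finite set of sample sizes. They cannot be mimicked at any infinite set, however sparse, since such a set has an infinite lacunary subset.

**Shrinking intervals.** At the sizes $N=100\cdot2^j$, assert about $N/(\log N)^s$ counts with frequencies in $[.25,.60]$, where $s>0$. A nondegenerate prior exists exactly when $s>1$. This covers the two policies of Section 1.

**Two counts at a time.** For $k$ in a set $\mathcal K$ of positive integers, assert the counts $4k$ and $4k+1$ at sample size $10k$. The polynomials vanish to different orders at zero, so they are independent. The criterion becomes $\sum_{k\in\mathcal K}1/k<\infty$. The squares are therefore permitted and the primes are not.

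**Isolated counts.** Every nondegenerate prior symmetric about $1/2$ has $p_{m,2m}=1/2$ for all $m$. Here $r(n)=\lfloor n/2\rfloor$, and (4) fails. Thus the hypothesis on the shape of $\mathcal D$ cannot be dropped from the necessity statement. It is not used for sufficiency.

## 5 Issues of construction and extendibility

### 5.1 Constructing a prior when the series converges

The construction uses an inequality of the kind proved for powers by Clarkson and Erdős (1943). The count of sign changes below adapts an argument of Avendaño (2009). The smoothing is a form of the multiplier method of Luxemburg and Korevaar (1971).

**Lemma 1.** *Let $\mathcal D$ be any assertion set over $J$ satisfying (4), and let $V$ be the span of its polynomials. There are a compact interval $J^*\subset(0,1)$ and constants $C,\varepsilon_0>0$ such that*
$$|f(\varepsilon)|+|f(1-\varepsilon)|\le C\varepsilon\sup_{J^*}|f|\qquad(f\in V,\ 0<\varepsilon\le\varepsilon_0).$$

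*Proof.* By symmetry it suffices to bound $f(1-\varepsilon)$. Select a basis $\theta^{a_k}(1-\theta)^{b_k}$ of $V$ from the asserted polynomials, with exactly $r(n)$ members of degree at most $n$. By (4), $\sum1/(a_k+b_k)<\infty$. Since $b_k\ge2\gamma(a_k+b_k)$, the number $\Sigma=4\sum1/b_k$ is finite. Order the basis so that $b_1\le b_2\le\cdots$, and fix an integer $d>1/(2\gamma)$. Then $a_k<db_k$ for all $k$.

*Expansion in one variable.* Let $d/(d+1)<\theta<1$ and $X=\theta^d(1-\theta)$. Start a walk at $(a_k,b_k)$, with steps $(1,0)$ and $(0,1)$ of probabilities $\theta$ and $1-\theta$. The quantity $a-db$ has positive drift and moves upwards by unit steps. So the walk almost surely hits a point $(dm,m)$. Summing over first-passage paths expands each basis polynomial in powers of $X$ with nonnegative coefficients. Thus every $f\in V$ has an absolutely convergent expansion
$$f=\sum_{m\ge1}c_mX^m .$$

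We claim that $c_1,\ldots,c_n$ has at most $2\,\#\{k:b_k\le n\}$ sign changes, ignoring zeros. Compute the coefficients in stages. At stage $N$, write the terms of $f$ of degree at most $N$ as
$$\sum_bv_b\,\theta^{\min(N-b,\,db)}(1-\theta)^b .$$
To reach stage $N+1$, apply (2) to the terms with $N-b<db$. Taken in decreasing order of $b$, each application adds $v_b$ to $v_{b+1}$, which cannot increase the number of sign changes. Then insert the basis terms of degree $N+1$. Each alters the single entry $v_{b_k}$ and adds at most two changes. Entries with index greater than $n$ never affect $v_1,\ldots,v_n$, and $v_m=c_m$ from stage $(d+1)m$ onwards. This proves the claim, and also shows that the total number of changes is finite.

If the $i$th change is completed at index $m_i$, put $\lambda_i=m_i-\frac12$. The claim gives $m_i\ge b_{\lceil i/2\rceil}$, so $\sum1/\lambda_i\le\Sigma$. For $Q(t)=\prod_i(1-t/\lambda_i)$, the nonzero numbers $Q(m)c_m$ all have the same sign.

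*Bounding the coefficients.* Fix $s_0$ with $e^{-s_0}<d^d/(d+1)^{d+1}$, and put $s_1=s_0+2+4\Sigma$. Let $F(s)=\sum c_me^{-ms}$. Let $\psi$ be the density of $s_0$ plus a sum of independent uniform variables, two on $[0,1]$ and one on each $[0,4/\lambda_i]$. It is supported in $[s_0,s_1]$.

Fourier inversion and the elementary bound $|\sin2u|/|2u|\le(1+u^2)^{-1/2}$ give $|Q(d/ds)\psi|\le1$. Integrating this function against $F$ yields
$$\sum_m|Q(m)c_m|\int e^{-ms}\psi(s)\,ds\le(s_1-s_0)\sup_{[s_0,s_1]}|F| .$$
Each integral on the left is at least $e^{-ms_1}$.

In $|Q(m)|$, the factors with $\lambda_i>2m$ have product at least $e^{-2m\Sigma}$. The remaining $\lambda_i$ are distinct half-integers in $(0,2m)$, so their factors have product at least
$$\Big(\prod_{j=1}^m\frac{j-1/2}{2m}\Big)^2\ge(4e)^{-2m}.$$
Hence $|c_m|\le C^m\sup_{[s_0,s_1]}|F|$, with $C$ independent of $f$. The interval $[s_0,s_1]$ corresponds to a fixed compact interval of values of $\theta$ in $(0,1)$. At $\theta=1-\varepsilon$ we have $X\le\varepsilon$, and summing the series finishes the proof. ∎

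Now fix $\alpha,\beta\ge0$, and let $F=\omega f$ with $f\in V$. For small $\varepsilon$, Lemma 1 gives
$$|F(\varepsilon)|+|F(1-\varepsilon)|\le C\varepsilon\sup_{J^*}|F|\le C\varepsilon\Big(|F(\varepsilon)|+\int_\varepsilon^{1-\varepsilon}|F'|\Big).$$
Consequently
$$\Big|\int_\varepsilon^{1-\varepsilon}F'\Big|\le2C\varepsilon\int_\varepsilon^{1-\varepsilon}|F'| .$$
The Hahn–Banach theorem in $L^1[\varepsilon,1-\varepsilon]$ supplies a function $h$ with $|h|\le2C\varepsilon<1$ such that $\int_\varepsilon^{1-\varepsilon}F'(1-h)=0$ for all these $F$. The prior with density proportional to
$$(1-h(\theta))\,\theta^{\alpha-1}(1-\theta)^{\beta-1}\quad\text{on }[\varepsilon,1-\varepsilon] \tag{5}$$
therefore satisfies (1) throughout $\mathcal D$.

### 5.2 Counting zeros across sample sizes

**Theorem 3.** *Let $T$ be a functional that is not null. Let $Z_N(J)$ be the number of distinct real zeros of*
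$$G_N(z)=T(\phi_{z,N})$$
*with $z/N\in J$. Then $Z_N(J)$ is finite for all $N$ beyond some $N_0$, and*
$$\sum_{N\in\Lambda,\ N\ge N_0}\frac{Z_N(J)}N<\infty$$
*for every lacunary set $\Lambda$. In particular, $Z_N(J)=o(N)$.*

**Comments:** The last assertion follows because every infinite set of integers has an infinite lacunary subset. With $T=T_\mu$ and $\alpha=\beta=0$, the theorem also bounds the number of times that $p_{a,N}-a/N$ changes sign over $J$.

Jensen's bound is a familiar way to count zeros of a mixture at one scale; see Polyanskiy and Wu (2020). Applied directly here, it gives only $O(N)$. Our use of local growth ratios on small discs follows the general method of Donnelly and Fefferman (1988).

**Proof structure:** At each $N$, we partition $J$ into intervals on which the normalised mixture is exponentially small, together with very short remaining intervals. The short intervals contain $O(N^{2/3})$ zeros in all. Near each other interval, $T$ splits into a left part and a right part, each with an effective edge. These edges move monotonically with $N$, and many zeros force one of them to move. This bounds the total contribution of an interval of length $L$, over all of $\Lambda$, by $CL^2\log(1/L)$. Appendices 1 and 2 give the complete proof.

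### 5.3 The series converges whenever the assertions can be honoured

The next argument is a discrete form of Sturm's principle that multiple zeros lower the zero count of a diffusion (see Angenent, 1988).

**Lemma 2.** *Let $\mathcal D$ be as in Theorem 1. If a functional that is not null annihilates every $\phi_{a,N}$ with $(a,N)\in\mathcal D$, then (4) holds.*

*Proof.* In the lacunary case, use $|\mathcal D_N|\le Z_N(J)$, Theorem 3 and (3).

Suppose that $\mathcal D$ is composed of intervals. Fix a large integer $n$ and put $a_0=\lceil2\gamma n\rceil$. For $2a_0\le N\le2n$, consider the row
$$v_N=\big(G_N(a):a_0\le a\le N-a_0\big).$$
These rows contain all the assertions with $n<N\le2n$. Let $z_N$ be the number of zero entries of $v_N$, plus the number of adjacent pairs of strictly opposite sign. Let $k_N$ be the number of maximal runs of at least two zero entries. We claim that
$$z_{N+1}\ge z_N+k_{N+1}. \tag{6}$$

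Let $u$ be the piecewise linear interpolant of $v_{N+1}$. Its zero set consists of some number $i$ of isolated points, and of $k_{N+1}$ segments containing $l_1,l_2,\ldots$ integers. Thus $z_{N+1}=i+\sum l_s$.

By (2), $v_N(a)=2u(a+\frac12)$. The segments account for $\sum(l_s-1)$ zero entries of $v_N$. Every other zero entry gives an isolated zero of $u$ at a midpoint. Every strict sign change gives an isolated zero strictly between consecutive midpoints. All these zeros are distinct, which proves (6).

Next, add the polynomials belonging to these runs to a linear span, one row at a time. A run of length two increases the dimension by at most two. For a run of length $l\ge3$, the $l-1$ sums of neighbouring polynomials belong to a run in the preceding row, so the increase is at most one. By (6), the final dimension is at most $2z_{2n}$. Therefore
$$r(2n)-r(n)\le2z_{2n}\le2Z_{2n}([\gamma,1-\gamma]).$$
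Theorem 3, applied to $[\gamma,1-\gamma]$, gives $\sum_j2^{-j}\big(r(2^{j+1})-r(2^j)\big)<\infty$. This implies (4). ∎

*Proof of Theorems 1 and 2.* For Theorem 1, take $\alpha=\beta=0$. Sufficiency is (5). Necessity follows from Lemma 2, since $T_\mu$ is not null.

For Theorem 2, suppose first that the series diverges. By Lemma 2, every functional annihilating the asserted polynomials is null. Applied to signed measures, this gives statement 3, and statement 2 by the Hahn–Banach theorem. Applied to $T_\mu$, it gives statement 4.

Now suppose that the series converges. Lemma 1 rules out statement 2. Hence some nonzero signed measure on $(0,1)$ annihilates the asserted polynomials. Scale its positive and negative parts by a common small factor, and complete each to a prior with an atom at zero. These priors violate statement 3. The prior (5) violates statement 4. ∎

### 5.4 The chance of exact agreement

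A bound of $o(N)$ on the number of mimicked counts does not immediately make them improbable, since a singular prior can concentrate on a small set of counts. They are improbable nevertheless, and no restriction on the subdomain is needed.

**Theorem 4.** *For every prior,*
$$P\big(0<S_N<N,\ p_{S_N,N}=S_N/N\big)\longrightarrow0 .$$

**Comments:** The proof is in Appendix 3. No rate holds for all priors. Given positive numbers $\delta_N\to0$, choose sample sizes with $\sum_j(\sqrt{\delta_{N_j}}+1/N_j)<\infty$, and assert $\lceil N_j\sqrt{\delta_{N_j}}\,\rceil$ counts at $N_j$. The prior (5) has density bounded below on a neighbourhood of $J$. Its probability of agreement at $N_j$ is therefore at least $c\sqrt{\delta_{N_j}}$.

## 6 Concluding comments

For intervals of frequencies within a fixed compact subdomain, the series (4) decides whether frequency mimicking extends to a nondegenerate unlimited sequence. When it converges, the assertions are exact consequences of a proper prior. When it diverges, they drive the population proportion towards $0$ and $1$. The same series measures how many elicited probabilities identify a prior on $(0,1)$, and how many linear predictions identify a Beta prior there.

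Two questions are not settled here. One concerns assertion sets whose frequencies approach an endpoint. The other concerns isolated counts at sample sizes that are not lacunary, where the symmetric example shows that the criterion must change.

## Appendix 1. Three local estimates

Fix $x\in[2\gamma,1-2\gamma]$ and $0<L\le\gamma/500$. Write $\Delta_t=\{\zeta\in\mathbb C:|\zeta-x|\le tL\}$ and $\xi=\operatorname{Re}\zeta$. Put
$$H(\xi)=\xi^\xi(1-\xi)^{1-\xi},\qquad K(\xi,\theta)=\xi\log\frac\xi\theta+(1-\xi)\log\frac{1-\xi}{1-\theta}\ \ge0 .$$
Then $|\phi_{N\zeta,N}(\theta)|=H(\xi)^Ne^{-NK(\xi,\theta)}$ and $\binom NaH(a/N)^N\le1$. We measure the size of a functional by
$$U_N^T(\zeta)=\frac{|T(\phi_{N\zeta,N})|}{H(\xi)^N}\le2N\|T\|\qquad(|\zeta|\le1,\ \xi\ge0). \tag{7}$$

All constants below are independent of $x$, $L$ and $N$. When $L\ge N^{-1/3}$ and $N$ is large, every fixed power of $N$ is negligible against $e^{cL^2N}$.

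### Splitting a functional

**Lemma 3.** *Let $\|T\|\le1$, and let $M\ge L^{-3}$ exceed an absolute constant. Suppose that $U_M^T\le e^{-L^2M}$ on $\Delta_{100}$. Then $T=T_-+T_++R$, where $T_-$ is carried by $(0,x-10L]$, $T_+$ is carried by $[x+10L,1)$, both have norm at most $2/L$, and*
$$U_N^R\le e^{-cL^2M}\quad\text{on }\Delta_8,\ \text{ for every }N\le M/4 .$$

*Proof.* Let $\psi_+$ be zero up to $x+20L$, one from $x+21L$ onwards, and linear in between. Let $\psi_-$ be its reflection about $x$, and let $\psi_0=1-\psi_+-\psi_-$. Denote their Bernstein polynomials of degree $m=\lfloor M/2\rfloor$ by $\chi_+,\chi_-,\chi_0$. These sum to one, and $|\chi_\pm'|\le1/L$. Any polynomial $\chi$ with nonnegative Bernstein coefficients in degree at most $M$ satisfies $|\partial\chi|\le M\chi$.

The functional $\phi\mapsto T(\chi_+\phi)$ has measures $\chi_+\tau_0+(\partial\chi_+)\tau_1$ and $\chi_+\tau_1$, so its norm is at most $2/L$. Define $T_+$ by restricting these measures to $[x+10L,1)$. By Hoeffding's inequality, the discarded part has norm at most $CMe^{-cL^2M}$. Define $T_-$ symmetrically.

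It remains to bound $T(\chi_0\phi_{N\zeta,N})$. Put $m'=M-m-N\ge M/4$ and
$$\eta=\sum_{|i/m'-x|\le50L}\binom{m'}i\phi_{i,m'} .$$
Hoeffding's inequality gives $\chi_0(1-\eta)\le2e^{-cL^2M}$ everywhere: apply it to $\chi_0$ when $|\theta-x|\ge35L$, and to $1-\eta$ otherwise. This part therefore contributes at most $CMe^{-cL^2M}H(\xi)^N$.

The other part, $T(\chi_0\eta\,\phi_{N\zeta,N})$, is a sum of at most $M^2$ terms
$$\psi_0(j/m)\binom mj\binom{m'}i\,T(\phi_{M\zeta',M}),\qquad \zeta'=\frac{N\zeta+i+j}M\in\Delta_{50}.$$
With $\xi'=\operatorname{Re}\zeta'$, the hypothesis bounds each term by
$$e^{-L^2M}\binom mj\phi_{j,m}(\xi')\binom{m'}i\phi_{i,m'}(\xi')\,\phi_{N\xi,N}(\xi')\le e^{-L^2M}H(\xi)^N .$$
Absorbing the powers of $M$ completes the proof. ∎

### A functional on one side

Call $T$ *$A$-visible at $N$* if $\sup_{\Delta_8}U_N^T\ge e^{-AL^2N}$.

**Lemma 4.** *Given $\gamma$, $A\ge1$ and $\rho>1$, there are constants $A'>A$, $C$ and $N_0$ with the following property. Let $T$ be carried by $[x+10L,1)$, with $\|T\|\le2/L$. Let $\Lambda$ be a lacunary set with ratio $\rho$, consisting of integers $N\ge\max(N_0,L^{-3})$ at which $T$ is $A$-visible.*

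*Then there are $\vartheta_N\in[x+10L,1)$ and $\nu_N\ge1$ such that*
$$\sum_{N\in\Lambda}\frac{\nu_N}N\le CL^2\log\frac1L, \tag{8}$$
*and such that, for every functional $R$ with $U_N^R\le e^{-A'L^2N}$ on $\Delta_8$,*
$$f(\zeta)=\frac{(T+R)(\phi_{N\zeta,N})}{\phi_{N\zeta,N}(\vartheta_N)}\quad\text{satisfies}\quad\sup_{\Delta_8}|f|\le e^{\nu_N}\sup_{\Delta_1}|f| . \tag{9}$$
*The reflected statement holds for functionals carried by $(0,x-10L]$.*

*Proof.* **Step 1: the effective edge.** Put $\sigma_0=-\log(1-x-10L)$ and $\sigma_1=\sigma_0+2(A+1)L$. Let $\sigma\in[\sigma_0,\sigma_1]$, $\vartheta=1-e^{-\sigma}$ and $|\xi-x|\le9L$. Then $L\le\vartheta-\xi\le CL$ and $1-\vartheta\ge c$. Since $dK(\xi,\vartheta)/d\sigma=(\vartheta-\xi)/\vartheta$, we have
$$(\sigma-\sigma_0)L\le K(\xi,\vartheta)\le CL^2 . \tag{10}$$

For $\operatorname{Re}w\ge0$, define
$$\mathcal L(w)=T\big((1-\theta)^w\big),\qquad \ell(w)=\frac{L\,\mathcal L(w)}{2(1+w)} .$$
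The hypotheses give $|\ell(w)|\le e^{-\sigma_0\operatorname{Re}w}$. Let $\sigma(t)$ be the largest $\sigma\in[\sigma_0,\sigma_1]$ for which
$$|\ell(w)|\le e^{-\sigma\operatorname{Re}w}\qquad(|w|\le t,\ \operatorname{Re}w\ge0).$$
This is a nonincreasing function of $t$. For a large constant $C_1$, chosen below, set
$$\vartheta=\vartheta_N=1-e^{-\sigma(C_1N)} .$$

**Step 2: an upper bound.** We show that
$$|T(\phi_{z,N})|\le N^C|\phi_{z,N}(\vartheta)| \tag{11}$$
when $z/N\in\Delta_8$, and also when $z$ is an integer in $[0,\vartheta N]$.

The case $z=0$ follows from the definition of $\vartheta$. Otherwise $a=\operatorname{Re}z\ge1$. Put $w_0=N-a/\vartheta\ge0$ and $b=N-a-w_0=a(1-\vartheta)/\vartheta$. The function $\theta^a(1-\theta)^b$ is largest at $\vartheta$, so Euler's Beta function satisfies
$$\mathrm B(a+1,b)=\frac{a+b+1}{b}\,\mathrm B(a+1,b+1)\le C\vartheta^a(1-\vartheta)^b . \tag{12}$$

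Suppose first that $z/N\in\Delta_8$, and let $m=\lfloor a\rfloor\ge\gamma N$. On the line $\operatorname{Re}w=w_0$, integrating by parts $m$ times gives
$$|\mathrm B(z+1,N-z-w)|\le\big(N/|\operatorname{Im}(z+w)|\big)^m .$$
This decay justifies applying $T$ to the Mellin inversion formula for $\phi_{z,N}$ in the variable $1-\theta$:
$$T(\phi_{z,N})=\frac1{2\pi i}\int_{\operatorname{Re}w=w_0}\mathrm B(z+1,N-z-w)\,\mathcal L(w)\,dw .$$

Where $|w|\le C_1N$, the kernel has modulus at most $\mathrm B(a+1,b)$, and $|\mathcal L(w)|\le N^C(1-\vartheta)^{w_0}$. By (12), this part satisfies (11). Elsewhere, provided $C_1\ge4$, the integrand has modulus at most $(4/L)|w|(2N/|w|)^m$. Its integral is at most $N^C(2/C_1)^{m-3}$. Since $\phi_{a,N}(\vartheta)\ge c^N$ with $c$ independent of $C_1$, this part also satisfies (11) once $C_1$ is large enough.

Suppose next that $z=a$ is an integer. The kernel is then $a!/\prod_{j=0}^a(N-a+j-w)$, while
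$$T(\phi_{a,N})=\sum_{j=0}^a(-1)^j\binom aj\mathcal L(N-a+j).$$
By residues, the integral formula holds with the line replaced by the clockwise circle centred at $N$ and passing through $w_0$. On this circle, $|w|\le2N$ and $\operatorname{Re}w\ge w_0$. Moreover, $w_0$ is a nearest point of the circle to every pole. The kernel is therefore bounded by $\mathrm B(a+1,b)$, and (11) follows as before.

Visibility, (10) and (11) now imply
$$\sigma(C_1N)\le\sigma_0+(A+1)L\le\sigma_1-L . \tag{13}$$

**Step 3: transferring smallness to $\mathcal L$.** Let $f_0$ be the function in (9) with $R=0$, and define $\nu$ by
$$e^{-\nu}=\max_{[x-L,x+L]}|f_0| .$$
By (7) and (10), $|f_0|\le e^{CL^2N}$ on $\Delta_9$. By visibility, $\sup_{\Delta_8}|f_0|\ge e^{-AL^2N}$. The two-constants theorem therefore gives
$$\nu\le CL^2N . \tag{14}$$

Consider the real numbers $w$ with $|(N-w)\vartheta-Nx|\le LN/2$. They form an interval of length at least $LN$ within $[9LN,C_2LN]$. Here $C_2$ is independent of $C_1$, and we also require $C_1\ge2C_2$. For an integer $w$ in this interval, put $n=N-w$ and expand
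$$\mathcal L(w)=\sum_{a=0}^n\binom naT(\phi_{a,N}).$$
We divide the terms into three groups.

*Group 1: $|a/N-x|\le L$.* Since $\phi_{a,N}(\vartheta)=(1-\vartheta)^w\phi_{a,n}(\vartheta)$, these terms contribute at most $e^{-\nu}(1-\vartheta)^w$.

*Group 2: the other $a\le\vartheta N$.* Here $|a-n\vartheta|\ge LN/2$. By (11) and Hoeffding's inequality, they contribute at most $N^Ce^{-L^2N/2}(1-\vartheta)^w$.

*Group 3: $a>\vartheta N$.* By (7), each term is at most $N^C$ times
$$\frac{\binom na}{\binom Na}=\prod_{i=n+1}^N\Big(1-\frac ai\Big)\le(1-\vartheta)^w\prod_{i=n+1}^N\Big(1-\frac{\vartheta(N-i)}N\Big)\le(1-\vartheta)^we^{-cL^2N}.$$

Set $g(w)=\ell(w)(1-\vartheta)^{-w}$. Then $|g|\le1$ on the right half-disc of radius $C_1N$. At the integers just considered, $|g|\le e^{-\nu'}$, where
$$\nu'=\min(\nu,cL^2N)-C\log N\le L^2N .$$

**Step 4: the edge must move.** Suppose that $\nu'\ge2$, and let $k=\lfloor\nu'\rfloor$. Among those integers choose $k$ equally spaced ones, spanning a segment of length between $LN/5$ and $LN$.

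On this segment, the Lagrange interpolant of $g$ at the chosen points has modulus at most $2^ke^{-\nu'}$. The contour formula for the remainder, on the circle of radius $9LN$ about the first point, bounds the error by $2\cdot8^{-k}$. Hence $|g|\le e^{-c\nu'}$ on the whole segment.

Consider the right half-disc of radius $2C_2LN$. At points with $|w|\le LN$, the segment has harmonic measure at least $c\operatorname{Re}w/(LN)$. Indeed, after scaling by $LN$, the segment contains one of finitely many fixed segments in $[9,C_2]$. The harmonic measure of each is positive inside and has positive inward derivative on $[-i,i]$, by Hopf's lemma.

The two-constants theorem now gives $|g(w)|\le\exp\big(-c\nu'\operatorname{Re}w/(LN)\big)$ for $|w|\le LN$. We may take $c\le1$, so that $c\nu'/(LN)\le L$. In view of (13),
$$\sigma(LN)\ge\sigma(C_1N)+\frac{c\nu'}{LN}.$$
Together with (14), this yields the following bound, which also holds when $\nu'<2$:
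$$\max(\nu,0)\le CLN\big(\sigma(LN)-\sigma(C_1N)\big)+C\log N . \tag{15}$$

**Step 5: summation.** Put $\nu_N=\max(\nu,0)+C\log N$. The intervals $[LN,C_1N]$, $N\in\Lambda$, cover any point at most $C\log(1/L)$ times. The monotone function $\sigma$ has total variation at most $CL$. Also
$$\sum_{N\in\Lambda}\frac{\log N}N\le CL^3\log\frac1L,$$
because $N\ge L^{-3}$. Dividing (15) by $N$ and summing proves (8).

Finally, by (10) and (14), a sufficiently large $A'$ ensures that $|f-f_0|\le\frac12e^{-\nu}$ on $\Delta_8$. Together with (11), this proves (9). ∎

### Combining the two sides

**Lemma 5.** *There is an absolute constant $C_0$ with the following property. Let $f_1,f_2\not\equiv0$ be holomorphic on $|\zeta|\le8$ and real on the real axis. Suppose that $\nu\ge1$ and*
$$\sup_{|\zeta|\le8}|f_i|\le e^\nu\sup_{|\zeta|\le1}|f_i|\qquad(i=1,2).$$
*If $\kappa\ge C_0\nu$, then $f_1+e^{\kappa\zeta}f_2$ has at most $C_0\nu$ distinct zeros in $[-1,1]$.*

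*Proof.* Put $W=\kappa f_1f_2+f_1f_2'-f_1'f_2$, so that $(e^{\kappa\zeta}f_2/f_1)'=e^{\kappa\zeta}W/f_1^2$. By Rolle's theorem, the closed interval between any two zeros of $f_1+e^{\kappa\zeta}f_2$ contains a zero of $f_1W$. It therefore suffices to count the zeros of $f_1$ and $W$. For this purpose we may normalise each $f_i$ to have maximum modulus one on $|\zeta|\le8$.

By Jensen's formula, $f_i$ has at most $C\nu$ zeros in $|\zeta|\le4$. Divide out their Blaschke factors for that disc. The logarithm of the remaining modulus is harmonic and nonpositive, and is at least $-\nu$ somewhere in the unit disc. Harnack's inequality, and the local integrability of $\log|\zeta|$ and $1/|\zeta|$, give
$$\int_{|\zeta|\le1}\Big(-\log|f_i|+|f_i'/f_i|\Big)\,d\mathrm{Area}\le C\nu .$$
So at some point of the unit disc, $|f_i|\ge e^{-C\nu}$ and $|f_i'/f_i|\le C\nu$ for both $i$. If $C_0$ is large enough, then $|W|\ge\frac12\kappa e^{-2C\nu}$ at that point. On $|\zeta|\le7$, Cauchy's estimate gives $|W|\le\kappa+2$. By Jensen's bound, $W$ has at most $C\nu$ zeros in the unit disc. ∎

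## Appendix 2. Proof of Theorem 3

Normalise so that $\|T\|\le1$. Constants may now depend on $T$, $J$ and the lacunarity ratio. Partition $J$ into equal initial intervals of length $L_0\le\gamma/500$, and consider all intervals obtained by repeated bisection. For such an interval $I$, let $x$ be its midpoint and $L$ its length, and use the discs of Appendix 1.

### The partition at a given sample size

Since $T$ is not null, $T(\psi)\ne0$ for some compactly supported $C^1$ function $\psi$. Its Bernstein polynomials converge to it in $C^1[0,1]$. Thus, for every large $N$, some $a$ with $a/N\in\operatorname{supp}\psi$ has $|G_N(a)|\ge c2^{-N}$.

On the right half of the unit disc, $|G_N(N\zeta)|\le2N$. By the two-constants theorem, its supremum on the disc $\Delta_{100}$ of each initial interval is at least $e^{-CN}$.

Call $I$ *dark at $N$* if $U_N^T\le e^{-A_0L^2N}$ on $\Delta_{100}$. We have just shown that $A_0\ge1$ can be chosen so that no initial interval is dark at large $N$.

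For each large $N$, bisect until reaching an interval that is dark or has $L<2N^{-1/3}$. Call the resulting intervals *terminal*. They partition $J$, apart from shared endpoints. Each has $L\ge N^{-1/3}$ and a parent that is not dark.

For terminal $I$, consider $G_N(N\zeta)/\phi_{N\zeta,N}(x)$. Its modulus is $U_N^T(\zeta)e^{NK(\xi,x)}$, which is at most $e^{CL^2N}$ on $\Delta_{400}$. Because the parent is not dark, the modulus is at least $e^{-4A_0L^2N}$ somewhere in $\Delta_{201}$. The two-constants theorem and Jensen's bound give
$$\sup_{\Delta_1}U_N^T\ge e^{-CL^2N},\qquad Z_N(I)\le CL^2N . \tag{16}$$
In particular $Z_N(J)$ is finite. The terminal intervals with $L<2N^{-1/3}$ contain at most $CN^{2/3}$ zeros in all. Their contribution to $\sum_{N\in\Lambda}Z_N(J)/N$ is therefore finite.

### The contribution of one dark interval

Fix $I$. Let $\Lambda_I$ consist of the sufficiently large $N\in\Lambda$ at which $I$ is terminal and dark; the threshold for "large" does not depend on $I$. We claim that
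$$\sum_{N\in\Lambda_I}\frac{Z_N(I)}N\le CL^2\log\frac1L . \tag{17}$$
It suffices to prove this for an arbitrary finite subset of $\Lambda_I$. Let $M$ be its largest member, and split $T=T_-+T_++R$ by Lemma 3 at $M$. This one splitting serves for all the smaller sample sizes.

Take $A_1$ to exceed the constant in the first inequality of (16) by one. With primes denoting the constants supplied by Lemma 4, put $A_2=A_1'+1$. Choose $C_3\ge4$ so large that $N\le M/C_3$ implies
$$U_N^R\le e^{-A_2'L^2N}\quad\text{on }\Delta_8 .$$
Only boundedly many members of the lacunary set lie in $(M/C_3,M]$. By (16), they contribute at most $CL^2$.

At each remaining $N$, (16) shows that at least one of $T_\pm$ is $A_1$-visible. There are two cases.

*The other part is not $A_2$-visible.* Add it to $R$. The resulting error satisfies the hypothesis of Lemma 4 for $A_1$. By (9) and Jensen's bound, $Z_N(I)\le C\nu_N$.

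*Both parts are $A_2$-visible.* Apply Lemma 4 to each with threshold $A_2$, attaching $R$ to $T_+$. This gives
$$G_N(N\zeta)=f_-(\zeta)\,\phi_{N\zeta,N}(\vartheta_-)+f_+(\zeta)\,\phi_{N\zeta,N}(\vartheta_+),$$
with growth exponents $\nu_N^\pm$. Rescale $\Delta_1$ to the unit disc and divide by $\phi_{N\zeta,N}(\vartheta_-)$. The result has the form in Lemma 5, with $\nu=\nu_N^++\nu_N^-$ and
$$\kappa=LN\Big(\log\frac{\vartheta_+}{1-\vartheta_+}-\log\frac{\vartheta_-}{1-\vartheta_-}\Big)\ge L^2N .$$
If $\kappa\ge C_0\nu$, that lemma gives $Z_N(I)\le C_0\nu$. Otherwise $L^2N<C_0\nu$, and (16) gives $Z_N(I)\le C\nu$.

Lemma 4 has been used for two fixed functionals and two fixed thresholds. Adding the four corresponding bounds (8) proves (17).

There are at most $1/L$ intervals of each length $L=2^{-m}L_0$. Summing (17) over all of them gives at most
$$C\sum_{m\ge0}2^{-m}L_0\log(2^m/L_0)<\infty .$$
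This proves Theorem 3. ∎

## Appendix 3. Proof of Theorem 4

The statement is immediate for a degenerate prior. Otherwise take $T=T_\mu$ with $\alpha=\beta=0$. By the law of large numbers,
$$\limsup_NP(0<S_N<N,\ S_N/N\notin J)\le\mu\big((0,\theta_1]\cup[\theta_2,1)\big).$$
The right side can be made arbitrarily small. It therefore suffices to treat the mimicked counts with $a/N$ in a fixed $J$. We use the terminal intervals of Appendix 2.

**Short intervals.** By (16), each terminal interval with $L<2N^{-1/3}$ contains at most $CN^{1/3}$ mimicked counts. Stirling's formula and Pinsker's inequality give
$$\binom Na\phi_{a,N}(\theta)\le CN^{-1/2}e^{-2N(a/N-\theta)^2}\qquad(a/N\in J).$$
The intervals have disjoint interiors and lengths at least $N^{-1/3}$. So the maxima of this bound over the intervals sum to at most $CN^{-1/2}$, uniformly in $\theta$. Their mimicked counts therefore have total probability at most $CN^{-1/6}$.

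**Dark intervals.** Put $\pi_a=a(N+1-a)\,q_{a,N+1}/(N+1)$. Direct calculation gives, for $0<a<N$,
$$\pi_a-\pi_{a+1}=\binom NaG_N(a),\qquad q_{a,N}=\frac{\pi_a}a+\frac{\pi_{a+1}}{N-a}.$$
On a dark terminal interval $I$, the first identity gives $|\pi_a-\pi_{a+1}|\le e^{-N^{1/3}}$. The second then gives $q_{a,N}\le Cq_{a',N}+Ce^{-N^{1/3}}$ whenever $a/N$ and $a'/N$ lie in $I$. Averaging over $a'$,
$$q_{a,N}\le\frac{C\,P(S_N/N\in I)}{LN}+Ce^{-N^{1/3}} .$$
By (16),
$$\frac{Z_N(I)}{LN}\le\min\Big(CL,\frac{Z_N(J)}{LN}\Big)\le C\sqrt{Z_N(J)/N}.$$
The mimicked counts in all dark terminal intervals therefore have total probability at most
$$C\sqrt{Z_N(J)/N}+CNe^{-N^{1/3}},$$
which tends to zero by Theorem 3. ∎
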